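# A SHORT PROOF OF HUANG'S CONVERGENCE THEOREM FOR SYSTEMS OF EQUATIONS AND INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Huang proved that his modified Newton algorithm converges R-linearly if the initial level set is compact, the gradients satisfy an independence condition on that set, and the gradients are Lipschitz. A short proof is given for all three of his stepsize methods. It uses no theorem of the alternative and no Kuhn-Tucker conditions. The key observation is that the hypotheses exclude inequalities unless the starting point is already a solution. It is also shown, separately, that boundedness of the iterates can replace compactness of the level set. In that form the theorem does apply to inequalities.

## 1. Introduction

Let $g:R^n\to R^m$ and $h:R^n\to R^\ell$ be continuously differentiable. We are concerned with the problem

**1.1** Find $x\in R^n$ with $g(x)\le 0$ and $h(x)=0$.

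Newton methods for 1.1 go back to [Pshenichnyi, 1970] and [Robinson, 1972]. In [Huang, 1973] each linearized equation is relaxed to an inequality, and a line search is made along the shortest solution of the relaxed system. The main result there, Theorem 3.11, asserts global convergence at an R-linear rate. Related global methods are studied in [Burke and Han, 1986] for inequalities defined by a cone, and in [Polyak and Tremba, 2017] for underdetermined equations.

Most of Huang's proof goes into showing that the direction exists and is bounded by a multiple of the residual. This takes three lemmas. They rest on a solvability theorem from [Robinson, 1971], the Kuhn-Tucker conditions of an auxiliary program, and a comparison of two optimal value functions.

We replace these by one application of the fact that a gradient vanishes at a maximum. It shows that, under Huang's hypotheses, either the starting point solves 1.1 or $m=0$. In the second case the pseudoinverse step of [Ben-Israel, 1966] is an explicit feasible direction, and the bound is immediate. Note that $m=0$ is deduced and not assumed, so the theorem is proved exactly as stated.

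We have not found this observation in the literature. Its proof borrows the exponential weight familiar from applications of Rolle's theorem. It is akin to applying the conditions of [John, 1948] at a minimizer of $g_1$ over the solution set. The descent estimate that finishes the proof is standard; compare [Armijo, 1966] and the papers of Pshenichnyi, Huang, and Polyak and Tremba.

Section 2 recalls the algorithm, and Section 3 contains the whole proof. Section 4, which that proof does not need, weakens the compactness hypothesis so that inequalities can occur. Norms are Euclidean, gradients are row vectors, and $t_+=\max\{t,0\}$, componentwise for vectors.

## 2. The Algorithm and Its Assumptions

The function

$$F(x)=\tfrac12\|g(x)_+\|^2+\tfrac12\|h(x)\|^2$$

vanishes exactly at the solutions of 1.1. It is continuously differentiable, with

$$\nabla F(x)=\sum_{j=1}^m g_j(x)_+\nabla g_j(x)+\sum_{j=1}^{\ell}h_j(x)\nabla h_j(x).\tag{2.1}$$

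**2.2 Algorithm** (Huang's Algorithm 3.1): Fix $x_0\in R^n$ and $c\in(0,1)$. For a point $x$, let $p(x)$ be the shortest vector $p$ satisfying

$$\begin{aligned}g_j(x)+\nabla g_j(x)p&\le0,&&j=1,\dots,m,\\ \sigma_j\,[h_j(x)+\nabla h_j(x)p]&\le0,&&j=1,\dots,\ell,\end{aligned}\tag{2.3}$$

where $\sigma_j=1$ if $h_j(x)>0$ and $\sigma_j=-1$ otherwise. This vector exists and is unique whenever 2.3 is consistent.

Put $p_i=p(x_i)$. Stop if $p_i=0$, which happens exactly when $x_i$ solves 1.1. Otherwise put $x_{i+1}=x_i+\lambda_ip_i$, with $\lambda_i$ chosen in one of three ways.

**2.2a** (Minimization) $\lambda_i$ minimizes $F(x_i+\lambda p_i)$ over $0\le\lambda\le1$.

**2.2b** (Armijo) $\lambda_i$ is the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ with $F(x_i+\lambda p_i)\le F(x_i)+c\lambda\nabla F(x_i)p_i$.

**2.2c** (Pshenichnyi) $\lambda_i$ is the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ with $F(x_i+\lambda p_i)\le(1-c\lambda)F(x_i)$.

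**2.4 Assumptions** (Huang's Assumptions 3.3)

**2.4a** The level set $\Omega=\{x\mid F(x)\le F(x_0)\}$ is compact.

**2.4b** At each $x\in\Omega$, the only solution of

$$\sum_{j=1}^m u_j\nabla g_j(x)+\sum_{j=1}^\ell v_j\nabla h_j(x)=0,\qquad u\ge0,$$

is $u=0$, $v=0$.

**2.4c** Every $\nabla g_j$ and $\nabla h_j$ is Lipschitz on $R^n$, with constant $K>0$.

In Huang's statement of 2.4b, and in the proof of his Lemma 3.10, the compact set $\Omega$ appears under the letter $F$. His condition involves all the $g_j$, whether active or not.

## 3. Convergence and Rate of Convergence

One lemma precedes the theorem.

**3.1 Lemma:** *If 2.4a and 2.4b hold and $m\ge1$, then $F(x_0)=0$.*

**Proof:** The function $(F(x_0)-F(x))\,e^{-g_1(x)}$ is nonnegative on the compact set $\Omega$ and negative elsewhere. It therefore attains its maximum over $R^n$ at some $y\in\Omega$. Its gradient vanishes there, so

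$$\nabla F(y)+(F(x_0)-F(y))\,\nabla g_1(y)=0 .$$

By 2.1 this is a relation of the kind in 2.4b, so all its coefficients are zero. The coefficient of $\nabla g_1(y)$ is the sum of the nonnegative numbers $g_1(y)_+$ and $F(x_0)-F(y)$. Hence $g(y)_+=0$, $h(y)=0$ and $F(x_0)=F(y)=0$. ∎

**3.2 Convergence Theorem** (Huang's Theorem 3.11): *Under Assumptions 2.4, Algorithm 2.2 is well defined with any of the three stepsize methods. It either stops at a solution of 1.1 or converges R-linearly to one.*

**Proof:** If $F(x_0)=0$, the algorithm stops at once. Otherwise $m=0$ by Lemma 3.1. By 2.4b the Jacobian $H$ of $h$ has independent rows at every $x\in\Omega$, and the vector $-H^T(HH^T)^{-1}h(x)$ satisfies 2.3 with equality. The matrix $H^T(HH^T)^{-1}$ is continuous, hence bounded, on $\Omega$. Thus $p(x)$ exists, and for some $C>0$,

$$\|p(x)\|^2\le C\,F(x)\qquad\text{for all }x\in\Omega.\tag{3.3}$$

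In particular the segments $[x,x+p(x)]$, $x\in\Omega$, lie in one ball. On that ball $\nabla F$ has a Lipschitz constant $M>0$, since every factor in 2.1 is bounded and Lipschitz there. Put $\tau=\min\{1,(1-c)/(MC)\}$.

Let $x_i\in\Omega$ and $s=-\nabla F(x_i)p_i$. Multiplying the rows of 2.3 by $g_j(x_i)_+$ and $|h_j(x_i)|$ respectively and adding gives $s\ge2F(x_i)$. Hence $\|p_i\|^2\le Cs$, and for $0\le\lambda\le\tau$ the mean value theorem yields

$$F(x_i+\lambda p_i)\le F(x_i)-\lambda s+MC\lambda^2s\le F(x_i)-c\lambda s\le(1-c\lambda)F(x_i).$$

So the tests in 2.2b and 2.2c accept every $\lambda\le\tau$, and both methods return $\lambda_i\ge\tau/2$. A step that passes the first test also passes the second, because $s\ge F(x_i)$. Method 2.2a does at least as well as $\lambda=\tau$. In every case, therefore,

$$F(x_{i+1})\le\theta^2F(x_i),\qquad\theta=\sqrt{1-c\tau/2}<1 .$$

By induction the iterates are defined and remain in $\Omega$. If the sequence is infinite, then $F(x_i)\to0$, and 3.3 gives $\|x_{k+1}-x_k\|\le\theta^{k-i}\sqrt{CF(x_i)}$ for $k\ge i$. Summing, we find that $x_i$ tends to a point $\bar x$ with $F(\bar x)=0$, and

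$$\|x_i-\bar x\|\le\frac{\sqrt{CF(x_i)}}{1-\theta}\le\frac{\sqrt{CF(x_0)}}{1-\theta}\,\theta^i.\tag{3.4}$$

∎

**3.5 Remark:** Huang's Theorem 3.18 asserts an R-superlinear rate for 2.2a and 2.2c when, in addition, each $\nabla(h_j^2)$ satisfies a Hölder condition of order $q>1$ on $R^n$.

Cutting a segment into $N$ equal parts improves such a bound by the factor $N^{1-q}$, so $\nabla(h_j^2)$ is constant. Then $h_j^2$ is affine and nonnegative, hence constant. So $h_j$ is constant too, which 2.4b forbids. The extra condition therefore forces $\ell=0$. With Lemma 3.1 this gives $F(x_0)=0$, and that theorem holds because the algorithm stops at $x_0$. A nonvacuous version is included in Theorem 4.2.

**3.6 Remark:** Theorem 3.2 is not vacuous, and its rate cannot be improved to superlinear. Take $m=0$ and $h(\xi,\eta)=(\sqrt2\,\eta,\ \xi-\eta)$, so that 2.4 holds. Use 2.2c with $c\le\frac12$. For $t>0$ the full step takes $(t,0)$ to $(t/2,t/2)$, and takes that point to $(t/2,0)$. Each step halves $F$ and is accepted. From $x_0=(1,0)$ we get $\|x_i\|=2^{-i/2}$.

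## 4. Systems That Contain Inequalities

By Lemma 3.1, a useful theorem for $m\ge1$ needs weaker hypotheses. We keep 2.4b and 2.4c and drop 2.4a. The bound 3.3 can then be obtained from the dual quadratic program of [Hildreth, 1957]. The argument is direct and needs no duality theorem.

**4.1 Lemma:** *Let 2.4b hold and let $B\subset\Omega$ be compact. Then there is $C>0$ such that, for all $x\in B$, $p(x)$ exists and $\|p(x)\|^2\le CF(x)$.*

**Proof:** Let $\delta$ be the least norm of the linear combination in 2.4b over $x\in B$, $u\ge0$ and $\|(u,v)\|=1$. By compactness $\delta>0$. Fix $x\in B$ and write 2.3 as $b+Ap\le0$. Then $\|b_+\|^2=2F(x)$, and $\|A^Tw\|\ge\delta\|w\|$ for $w\ge0$.

It follows that $\frac12\|A^Tw\|^2-b^Tw$ attains its minimum over $w\ge0$. At a minimizer $w$ the partial derivatives are nonnegative, that is, $AA^Tw-b\ge0$. Hence $z=-A^Tw$ satisfies 2.3. The minimum is at most the value at $0$, so

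$$\tfrac12\|z\|^2\le b^Tw\le\|b_+\|\,\|z\|/\delta .$$

Thus $\|p(x)\|^2\le\|z\|^2\le8F(x)/\delta^2$. ∎

**4.2 Theorem:** *Under 2.4b and 2.4c, Algorithm 2.2 is well defined. If $\{x_i\}$ is infinite and bounded, it converges R-linearly to a solution of 1.1. If moreover $\ell=0$ and 2.2a or 2.2c is used, the convergence is R-quadratic.*

**Proof:** After 3.3, the proof of Theorem 3.2 does not use $m=0$. It needs only 2.4c and the validity of 3.3 on a compact set containing the iterates in question. Lemma 4.1 with $B=\{x_i\}$ therefore shows inductively that each step is defined and stays in $\Omega$. If the sequence is bounded, take $B$ to be its closure, which lies in the closed set $\Omega$. This gives convergence and 3.4.

Now let $\ell=0$. By 2.3 and 2.4c,

$$g_j(x_i+p_i)\le K\|p_i\|^2\le KCF(x_i).$$

Hence $F(x_i+p_i)\le DF(x_i)^2$, where $D=mK^2C^2/2$. Choose $N$ with $DF(x_N)\le\min\{\frac12,1-c\}$. For $i\ge N$, method 2.2c accepts $\lambda=1$ and 2.2a does at least as well. So $DF(x_{i+1})\le(DF(x_i))^2$, and

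$$DF(x_i)\le2^{-2^{\,i-N}}.$$

The first inequality in 3.4 now gives the R-quadratic rate. ∎

**4.3 Remark:** Assumption 2.4a makes the iterates bounded, and the Hölder condition of Remark 3.5 forces $\ell=0$. Theorem 4.2 thus contains Huang's Theorems 3.11 and 3.18, without appeal to Lemma 3.1.

It also applies to systems with inequalities. Take $n=m=1$, $\ell=0$ and $g(x)=x+\sqrt{1+x^2}-1$. Then $g(0)=0$, $g'>0$ and $0<g''\le1$, so 2.4b and 2.4c hold. By strict convexity, any $x_0>0$ generates an infinite sequence in $(0,x_0]$.
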